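\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\he}{\mathrm{he}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Cov}{Cov}

\title{When Can World Models Be Learned in Polynomial Time?}
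\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training on many tasks can make the latent variables behind the data identifiable. Whether they can then be \emph{found} efficiently is a separate question. We answer it for $d$ Boolean latents and unknown random tasks whose smallest degree is $k\ge2$. With $d^{k/2+\eps}$ tasks, a polynomial-time algorithm learns an encoder that recovers all $d$ latents exactly. It sees only the labels, which may be single noisy bits, and it needs no linear task. The exponent is sharp for low-degree encoders: with $d^{k/2-\eps}$ noisy tasks, no encoder of degree up to a small power of $d$ correlates with a given latent, even if the tasks are known. Recovery is up to negations and permutations when some odd degree occurs, and otherwise up to one further, unavoidable symmetry. The main tool is a polynomial filter that extracts the latent geometry from label similarities dominated by noise.
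\end{abstract}

\section{Introduction}

A learner that solves many prediction problems may come to represent the hidden variables that generate its data. How many problems does this take, if the learner's time and data are limited?

Zhang, Chen and Chen~\cite{zcc} gave a Boolean framework for this phenomenon. In it, tasks are random low-degree functions of $d$ latent bits. They proved that the representation through which the tasks have the least total degree equals the latents, up to negations and permutations. This is an identifiability theorem, and three things separate it from a learning guarantee. The number of tasks tends to infinity. The minimum ranges over all $(2^d)!$ encodings of the latent space. Finally, degree-$1$ tasks must occur with positive probability, an assumption that the authors conjecture can often be dropped.

The last point matters most for computation. Linear tasks expose linear mixtures of the latents, and classical independent component analysis applies to those. Without them the learner faces a system of nonlinear equations in which both the equations and their solutions are unknown. Later results on world models and nonlinear tasks~\cite{lejepa,sparsity} also describe the optimizers of an objective, and leave open how to reach them (see Section~\ref{app:related}).

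The \textbf{goal} of this work is to locate the number of nonlinear tasks at which a world model becomes efficiently learnable. Degree-$k$ tasks form a space of dimension about $d^k$, so one might expect to need that many. The answer is the square root, $d^{k/2}$. Low-degree encoders need this many even when the tasks are given, so not knowing the tasks costs nothing in the exponent. Our \textbf{main contributions} are:
\begin{enumerate}[leftmargin=1.5em]
\item In Section~\ref{sec:form}, we give a finite version of the problem, with noisy real or discrete labels.
\item In Section~\ref{sec:sim}, we construct a similarity measure on label vectors that recovers the geometry of the latent space. It rests on a filter that exists because the tasks are nonlinear.
\item In Section~\ref{sec:main}, we prove exact recovery in polynomial time from $d^{k/2+\eps}$ tasks (Theorem~\ref{thm:main}), and a lower bound at $d^{k/2-\eps}$ tasks (Theorem~\ref{thm:lower}). We also determine the remaining ambiguity. To our knowledge, no polynomial-time guarantee was known for unknown dense nonlinear tasks that are far fewer than the dimension of the task space.
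\item In Section~\ref{sec:impl}, we draw consequences for supervised and self-supervised learning.
\end{enumerate}

\section{Formulation of Efficient World Model Learning}\label{sec:form}

The latent vector $z$ is uniform on $\{\pm1\}^d$. Write $\chi_S(z)=\prod_{i\in S}z_i$ and $M_i=\sum_{s\le i}\binom ds$. We fix a probability vector $p=(p_1,\dots,p_K)$ on degrees, independent of $d$, and put
\[
k=\min\{i:p_i>0\},\qquad M=M_k .
\]
Throughout, $k\ge2$. The following is the two-stage task distribution of~\cite{zcc}, with a Gaussian law in the role of the uniform choice of a function of bounded degree.

\begin{definition}[Tasks]
The tasks $h_1,\dots,h_n$ are independent. Task $a$ draws a degree $k_a\sim p$ and independent standard Gaussians $g_{a,S}$, and equals
\[
h_a(z)=M_{k_a}^{-1/2}\sum_{|S|\le k_a}g_{a,S}\,\chi_S(z).
\]
\end{definition}

Thus $h_a(z)\sim\mathcal N(0,1)$ for each $z$. Given $k_a$, the covariance of the task is
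\[
\kappa_a(z,z')=M_{k_a}^{-1}\sum_{|S|\le k_a}\chi_S(z)\chi_S(z').
\]
We write $\kappa$ for this kernel when $k_a=k$.

\begin{definition}[Labels]
A \emph{channel} is a fixed Markov kernel $\nu(\cdot\mid t)$ from $\R$ to $\R$. An \emph{example} draws $z$, and then independent labels $y_a\sim\nu(\cdot\mid h_a(z))$ for $a\in[n]$. Only $y=(y_1,\dots,y_n)$ is revealed.

Let $X\sim\mathcal N(0,1)$ and $Y\sim\nu(\cdot\mid X)$, and let $\nu_0$ be the law of $Y$.
\begin{itemize}[leftmargin=1.5em]
\item The channel is \emph{informative} if all moments of $Y$ are finite and $\Cov(X,Y)\neq0$. We then shift and scale labels so that $\E Y=0$ and $\E XY=1$.
\item It is \emph{noisy} if, for some $\tau>0$, we have $\nu(\cdot\mid t)\ge\tau\nu_0$ for all $t$, and if $\E\|d\nu(\cdot\mid X)/d\nu_0\|^2_{L^2(\nu_0)}<\infty$.
\end{itemize}
\end{definition}

Regression with Gaussian noise, logistic labels and the labels $\sign h_a(z)$ are all informative. Signs flipped with a fixed probability in $(0,1/2)$ are both informative and noisy.

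The learner knows $d$, $p$ and $\nu$. It is not told the tasks, their degrees or any latent vector. An example may also carry an observation $x=\psi(z)$, as in~\cite{zcc}. An arbitrary $\psi$ cannot be inverted efficiently even with full supervision, so we set $x$ aside until Section~\ref{sec:impl}.

\begin{definition}[Admissible transforms]
If $p_i>0$ for some odd $i$, let $\cT_p$ be the group of negations and permutations of coordinates. Otherwise set $z_{d+1}=1$, and let $\cT_p$ consist of the maps
\[
T_i(z)=\pm z_{\pi(i)}z_{\pi(d+1)}\quad(i\in[d]),\qquad \pi\text{ a permutation of }[d+1].
\]
We call $\pi(d+1)$ the \emph{pivot}. The pivot $d+1$ gives the negations and permutations.
\end{definition}

\section{Similarity Measures}\label{sec:sim}

It is convenient to treat odd and even $k$ together.
\begin{itemize}[leftmargin=1.5em]
\item For odd $k$, put $D=d$, $u=z$ and $j=1$.
\item For even $k$, put $D=d+1$ and $j=2$, and let $u$ be $(z,1)$ multiplied by an independent, unobserved random sign. Then $z_i=u_iu_D$. The parities of order at most $k$ in $z$ are exactly the parities of even order at most $k$ in $u$.
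\end{itemize}
In both cases $u$ is uniform on $\{\pm1\}^D$, and the law of a degree-$k$ task is invariant under signed permutations of $u$. Let $H_i$ be the span of the parities of order $i$ in $u$, which we call \emph{level} $i$. The projection onto $H_i$ has kernel $\Pi_i(u,v)=\sum_{|S|=i}\chi_S(u)\chi_S(v)$. Put $J=\binom Dj$.

We want to estimate $\Pi_j(u,v)$, which is $\ip{u,v}$ for $j=1$ and $(\ip{u,v}^2-D)/2$ for $j=2$. The obvious statistic is the average of $y_ay'_a$ over $m$ tasks. For a typical pair of examples its mean has size $d^{-k/2}$, while its noise has size $m^{-1/2}$. When $m$ is close to $d^{k/2}$ the noise dominates, and we must filter the statistic and then average over other examples.

Let $\he_r$ be the orthonormal Hermite polynomials, and write $\mu(t)=\E[Y\mid X=t]=\sum_{r\ge1}c_r\he_r(t)$, with $c_1=1$. Put $\Psi(t)=\sum_r c_r^2t^r$. Let $\mu_R$ and $\Psi_R$ be these sums restricted to $r\le R$, for a large constant $R$. The rescaled mean similarity is
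\[
W(u,v)=\sqrt M\,\Psi_R(\kappa(u,v)).
\]

\begin{lemma}[Filter]\label{lem:filter}
For every $k\ge2$ and $s_0\geq 1$ there is an integer $\ell=\ell(k,s_0)$ with the following property. For every $R$ and all large $d$, some polynomial $\phi$ of degree at most $\ell$, with coefficients bounded independently of $d$, satisfies
\begin{equation}\label{eq:filter}
\E\,\phi^{(s)}(W)=0\quad(0\le s\le s_0),\qquad \E[\phi(W)\,\Pi_j]=\sqrt J .
\end{equation}
The expectations are over independent uniform $u,v$.
\end{lemma}

The last condition keeps the signal. The others remove the largest effect of the noise, which enters through the derivatives of $\phi$. Since $W$ depends only on the Hamming distance, $\phi$ is found by solving a linear system of constant size.

\begin{definition}[Filtered similarity]\label{def:Q}
Let $\tilde\phi(t_1,\dots,t_\ell)$ be the symmetric polynomial that is affine in each variable and satisfies $\tilde\phi(t,\dots,t)=\phi(t)$. A \emph{block} consists of $\ell$ disjoint groups $I_1,\dots,I_\ell$, each containing $m$ tasks of degree $k$. Its similarity is
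\[
\widehat Q(y,y')=\sqrt J\;\tilde\phi\Big(\frac{\sqrt M}{m}\sum_{a\in I_1}y_ay'_a,\ \dots,\ \frac{\sqrt M}{m}\sum_{a\in I_\ell}y_ay'_a\Big).
\]
Given two disjoint blocks and $N$ reference examples $y''$, let $\widehat G(y,y')$ be the empirical covariance over $y''$ of $\widehat Q_1(y,y'')$ and $\widehat Q_2(y',y'')$.
\end{definition}

\textbf{Parameters.} Since tasks can be discarded, we take $0<\eps\le1/2$ and $n=\lceil d^{k/2+\eps}\rceil$ in the positive results. We set $s_0=\lceil1/\eps\rceil$, take $\ell$ from Lemma~\ref{lem:filter}, and choose $R$ sufficiently large in terms of $K$ and $\ell$. Finally,
\[
m=\Big\lfloor\frac{p_kn}{10\ell}\Big\rfloor,\qquad N=d^{10K\ell R},\qquad \eta=d^{-\eps/4},\qquad\gamma=\eta^{1/3}.
\]

\section{Theoretical Analysis}\label{sec:main}

We first show that $\widehat G$ recovers the latent geometry (Section~\ref{sec:geom}). We then recover the individual latents (Section~\ref{sec:upper}), show that fewer tasks do not suffice (Section~\ref{sec:lower}), and examine the remaining ambiguity (Section~\ref{sec:parity}). The proofs are in Section~\ref{app:proofs}.

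\subsection{Labels Reveal the Latent Geometry}\label{sec:geom}

\begin{theorem}[Latent geometry]\label{thm:geom}
Let the channel be informative. With probability $1-o(1)$ over the tasks and the reference examples, two fresh examples satisfy
\[
\E\big(\widehat G(y,y')-\Pi_j(u,u')\big)^2\le d^{-\eps/2}\,\E\,\Pi_j(u,u')^2 .
\]
\end{theorem}

For odd $k$, the statistic $\widehat G$ therefore estimates the inner product $\ip{z,z'}$ with vanishing relative error.

\subsection{Conditions for Efficient World Model Learning}\label{sec:upper}

\begin{theorem}[Efficient world model learning]\label{thm:main}
Fix $p$ with $k\ge2$, an informative channel, and $\eps>0$. Suppose $n\ge d^{k/2+\eps}$. There are a constant $c>0$ and a randomized algorithm that uses $\mathrm{poly}(d)$ examples and time, and outputs polynomials $F_1,\dots,F_d$ of constant degree in the labels, with the following guarantee.

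For every fixed $A$ and all large $d$, with probability at least $0.9$ over the tasks, the training examples and the algorithm, there is $T\in\cT_p$ such that a fresh example satisfies
\[
\max_i\E\big(F_i(y)-T_i(z)\big)^2\le d^{-c},\qquad
\Pr\big[\sign F_i(y)=T_i(z)\text{ for all }i\in[d]\big]\ge1-d^{-A}.
\]
\end{theorem}

The algorithm has five steps. Each step except Step 4 draws fresh examples. On $\R^N$ we use the inner product $\ip{f,f'}=N^{-1}\sum_tf_tf'_t$, and products of vectors are taken entrywise.

\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Sort the tasks.} Estimate every $\E[y_ay_b]$, $a\ne b$, from $N$ examples. Declare $k_a$ to be the integer nearest to $-2\log_d\max_{b\ne a}|\widehat\E[y_ay_b]|$. Form five disjoint blocks from the first $5\ell m$ tasks of degree $k$.

\item \textbf{Estimate the geometry twice.} Compute $\widehat G_1$ from blocks 1 and 2, and $\widehat G_2$ from blocks 3 and 4.

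\item \textbf{Separate the coordinates.} Draw examples $y^{(0)},\dots,y^{(N)}$, and form the $N\times N$ matrices $\mathbf G_r=(\widehat G_r(y^{(t)},y^{(t')})/N)_{t,t'\ge1}$. For odd $k$ put $w=1$ and $\Lambda=0$. For even $k$ put
\[
w_t=1+\tfrac2D\,\widehat G_1(y^{(t)},y^{(0)}),\qquad
\Lambda(f)=3\|f\|^2-\ip{w,f^2}+2\ip{f,w-1}^2 .
\]
Define the quadratic forms
\[
\cR(f)=\ip{f,1}^2+\|f-\mathbf G_1f\|^2+\|f-\mathbf G_2f\|^2,\qquad \cE(f)=\Lambda(f)+\cR(f)/\eta .
\]
Apply the sum-of-squares algorithm of Ma, Shi and Steurer (Theorem~\ref{thm:mss}) to the system
\begin{equation}\label{eq:system}
\cA=\big\{\,\cE(f)\le\gamma,\quad -\gamma\le f_t^2-w_t\le\gamma\ \text{ for all }t\in[N]\,\big\}.
\end{equation}
It returns $\beta'_1,\dots,\beta'_D\in\R^N$. For $i\in[d]$, put $\hat z_i=\sign\beta'_i$ if $k$ is odd, and $\hat z_i=\sign(\beta'_i\beta'_D)$ if $k$ is even.

\item \textbf{Correct errors and extend.} Using block 5, set
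\[
F_i(y)=\frac1N\sum_{t=1}^N\big(\hat z_{i,t}-\ip{\hat z_i,1}\big)\,\widehat Q_5(y,y^{(t)}).
\]

\item \textbf{Choose the pivot.} This step runs only if $k$ is even and some task $a$ has odd degree. The $d+1$ candidates are $F$ itself and, for each $b\in[d]$, the encoder with coordinates $F_b$ and $(F_iF_b)_{i\ne b}$. For each candidate, use $N$ examples to estimate the correlations of $y_a$ with all parities of order at most $k_a$ in the signs of its outputs. Return the candidate with the largest sum of squared correlations.
\end{enumerate}

We make two remarks on this result.
\begin{itemize}[leftmargin=1.5em]
\item Linear methods see almost nothing here. Suppose all tasks have degree $k$ and the labels are their exact values. The tasks span a uniformly random $n$-dimensional subspace of an $M$-dimensional space. A linear probe on the labels thus explains an expected fraction $n/M=o(1)$ of a latent.
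\item No assumption of sparsity or low rank is made on the tasks. The labels need not be polynomials in $z$, and one noisy bit per task is enough.
\end{itemize}

\subsection{Fewer Tasks Do Not Suffice}\label{sec:lower}

A function of the labels has \emph{coordinate degree} at most $\Delta$ if it is a sum of square-integrable functions, each depending on at most $\Delta$ labels. This class contains all polynomials of degree at most $\Delta$, and hence the encoders of Theorem~\ref{thm:main}.

\begin{theorem}[Low-degree barrier]\label{thm:lower}
Let the channel be noisy, let $n\le d^{k/2-\eps}$, and put $\Delta=d^{\eps/(K+4)}$. Uniformly over nonempty $U\subseteq[d]$,
\[
\E_{h_1,\dots,h_n}\ \sup_{F}\ \frac{\big(\E[F(y)\chi_U(z)]\big)^2}{\E[F(y)^2]}=O(d^{-\eps/2}).
\]
The supremum is over all nonzero $F$ of coordinate degree at most $\Delta$, and $F$ may depend arbitrarily on the tasks.
\end{theorem}

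Since $F$ is chosen after the tasks, no amount of training data or training time helps an encoder of this class. The failure is not caused by a lack of information in the labels.

\begin{proposition}[Information]\label{prop:info}
Let the channel be informative and noisy. If $n\ge Cd\log d$ for a large constant $C$, then maximum likelihood, given the tasks, recovers $z$ from $y$ with probability $1-o(1)$.
\end{proposition}

For $k\ge3$ there is thus a polynomially wide range of $n$ in which the labels determine the latents, but low-degree encoders cannot read them.

\subsection{Impact of the Parity of the Task Degrees}\label{sec:parity}

\begin{proposition}[Unavoidable ambiguity]\label{prop:sym}
For every $T\in\cT_p$, the tasks $h_a\circ T^{-1}$ and latents $T(z)$ have the same joint law as $h_a$ and $z$, and produce the same labels.
\end{proposition}

So the class $\cT_p$ in Theorem~\ref{thm:main} cannot be reduced. This gives an algorithmic answer to the question in~\cite{zcc} about degree-$1$ tasks. Tasks of any odd degree can replace them, while tasks of even degrees alone cannot. Changing the pivot extends to every $d$ the exceptional map found in~\cite{zcc} for $d=3$.

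\section{Algorithmic Implications}\label{sec:impl}

\textbf{Proxy tasks can replace latent supervision.} Suppose each example also carries $x=\psi(z)$, and that $\psi^{-1}$ lies in a class that is closed under $\cT_p$ and learnable in polynomial time from pairs $(x,z)$. Taking $A$ large in Theorem~\ref{thm:main}, we can label any polynomial number of examples by $T(z)$ with, with high probability, no error at all. The supervised learner then yields a world model that uses $x$ alone.

\textbf{Self-supervised learning.} The labels may be the observation itself, for instance $n$ noisy pixels or tokens that each depend nonlinearly on the latents. Theorem~\ref{thm:main} is then a polynomial-time algorithm for nonlinear independent component analysis from independent samples. It uses no time series, interventions or augmentations.

\section{Limitations and Future Work}

(i) The algorithm is not gradient descent on a neural network, and the exponent of its running time is large and depends on $\eps$. Whether standard training reaches the same threshold is open. (ii) Theorem~\ref{thm:lower} concerns a restricted class of encoders. It is evidence of hardness for general polynomial-time algorithms, and not a proof of it. (iii) We assume uniform latents, Gaussian task coefficients, a known channel, and that all tasks are labelled on the same examples. (iv) We determine the threshold only up to a factor $d^{o(1)}$.

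\appendix

\section{Related Work}\label{app:related}

\paragraph{World models.} Latents under a general nonlinear mixing are not identifiable~\cite{hp}. Multiple tasks restore identifiability when they are linear in the latents~\cite{ahuja22,lach}, sparse~\cite{sparsity}, or of low degree~\cite{zcc}. Klindt et al.~\cite{lejepa} obtain linear identifiability of Gaussian latents from pairs of correlated views. Our tasks are dense and nonlinear, our examples are independent, and we bound the running time.

\paragraph{Latent variable recovery.} The closest algorithmic work is by Chen, Li, Li and Zhang~\cite{cllz}, who learn smoothed polynomial maps of a Gaussian vector. They treat quadratic maps with about $d^2$ outputs, and maps of odd degree whose coordinates have constant tensor rank. Their aim is the map and not the latents, and their smoothed model is broader than a random one, so neither result contains the other. Ahuja et al.~\cite{ahuja23} identify latents under a polynomial decoder with at least as many outputs as monomials. Buhai et al.~\cite{buhai} use sum-of-squares to recover hidden cube coordinates from a sample of the cube's edges. Among polynomially many independent examples, no two are likely to be close, so we have no such edges.

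\paragraph{Computational thresholds.} The exponent $k/2$ is familiar from tensor PCA~\cite{rm}, planted constraint satisfaction~\cite{fpv} and noisy $k$-XOR~\cite{mao}. In those problems the measurements are known. Our lower bound adapts the cumulant method of Schramm and Wein~\cite{sw} to general label spaces, and to coordinate degree as studied by Kunisky~\cite{kunisky}.

\paragraph{Techniques.} Cancelling noise with two independent views goes back to canonical correlation analysis; see~\cite{kf}. Lemma~\ref{lem:sos} is in the spirit of the Friedgut--Kalai--Naor theorem~\cite{fkn}, and uses sum-of-squares moment bounds as in~\cite{barak}. The rounding algorithm is that of~\cite{mss}.

\section{Preliminaries}\label{app:prelim}

\paragraph{Conventions.} Constants $C,c>0$ may depend on $p,\nu,\eps,R$, but not on $d$, which is large. The exponent in $d^{O(1)}$ never depends on $R$. \emph{With high probability} (w.h.p.) means with probability $1-o(1)$. \emph{With overwhelming probability} (w.o.p.) means with probability $1-O(d^{-A})$ for every $A$. We count arithmetic operations on reals.

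\paragraph{Kernels.} A kernel $B$ acts by $(BF)(u)=\E_vB(u,v)F(v)$, so that $\|B\|_\HS^2=\E B(u,v)^2$. An operator on the cube that commutes with signed permutations acts on each $H_i$ by a scalar $\lambda_i$, and
\begin{equation}\label{eq:eig}
\lambda_i=\tbinom Di^{-1}\E[B(u,v)\Pi_i(u,v)],\qquad |\lambda_i|\le\tbinom Di^{-1/2}\|B\|_\HS .
\end{equation}

\paragraph{Hypercontractivity.} Call a linear space of random variables \emph{regular} if $\|Z\|_q\le C_q\|Z\|_2$ on it for every $q\geq 2$, with $C_q$ independent of $d$. On such a space the $L^1$ norm is also equivalent to these norms, and $|Z|\le d^{\delta}\|Z\|_2$ w.o.p.\ for every fixed $\delta>0$. We use four standard facts.
\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item Polynomials of bounded degree in independent signs and Gaussians form a regular space~\cite{od}.
\item A fixed finite-dimensional space of variables with all moments finite is regular.
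\item A tensor product of boundedly many independent regular spaces is regular, by Minkowski's integral inequality.
\item If $\mathcal X_1,\dots,\mathcal X_m$ are independent, centered and regular with common constants, then $\R+\sum_a\mathcal X_a$ is regular, by the Marcinkiewicz--Zygmund inequality.
\end{enumerate}
Since $\|\kappa_a\|_2=M_{k_a}^{-1/2}$, the quantitative form of (H1) gives
\begin{equation}\label{eq:kappa}
\|\kappa_a\|_q\le q^{K/2}M_{k_a}^{-1/2}\qquad(q\ge1).
\end{equation}

\paragraph{Sum-of-squares proofs.} A system $\{q_i\ge0\}$ \emph{proves} $q\ge0$ in degree $s$ if $q=\sum_Ip_I\prod_{i\in I}q_i$, where each $p_I$ is a sum of squares and each term has degree at most $s$. We use the following result, in the case where its polynomial map is the identity.

\begin{theorem}[{\cite[Theorem 5.2]{mss}}]\label{thm:mss}
For each fixed $s$ there is a randomized polynomial-time algorithm with the following property. Let $\delta>0$ be below an absolute constant. Let $\beta_1,\dots,\beta_D$ be vectors in a Euclidean space with $\|\beta_i\|\ge1-\delta$ and $\|\sum_i\beta_i\otimes\beta_i\|_\op\le1+\delta$. Let $\cA$ be a system of polynomial inequalities that every $\beta_i$ satisfies and that proves
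\[
\textstyle\sum_i\ip{\beta_i,f}^4\ge(1-\delta)\|f\|^4
\]
in degree $s$. Given $\cA$, the algorithm outputs unit vectors $\beta'_1,\dots,\beta'_D$ such that, with probability at least $0.99$, the sets $\{\beta_i^{\otimes2}\}$ and $\{\beta_i'^{\otimes2}\}$ are within Hausdorff distance $O(\sqrt\delta)$.
\end{theorem}

\section{Proofs}\label{app:proofs}

Section~\ref{app:filter} constructs the filter, and Section~\ref{app:tech} proves the technical lemmas. The remaining sections prove the results of Section~\ref{sec:main} in order.

\subsection{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Let $Z\sim\mathcal N(0,1)$ and $W_\infty=\he_k(Z)$. For fixed $i$, the normalized Krawtchouk polynomial $\binom Di^{-1/2}\Pi_i(u,v)$ differs from $\he_i(\ip{u,v}/\sqrt D)$ by $o(1)$ in $L^2$, as follows from the three-term recurrences. Level $k$ carries a fraction $1-o(1)$ of the $M$ parities in $\kappa$. By~\eqref{eq:kappa}, $W-\sqrt M\kappa\to0$ in $L^2$. The central limit theorem and (H1) now show that all joint moments of $(W,\Pi_j/\sqrt J)$ converge to those of $(W_\infty,\he_j(Z))$.

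Consider the linear functionals on polynomials
\[
A_s(\phi)=\E\phi^{(s)}(W_\infty)\quad(0\le s\le s_0),\qquad A_*(\phi)=\E[\phi(W_\infty)\he_j(Z)].
\]
We claim that they are linearly independent. The $A_s$ are independent because their values on $1,t,\dots,t^{s_0}$ form a triangular matrix with nonzero diagonal. It remains to show that $A_*$ is outside their span.

Take $\phi(t)=t^L$ with $L\equiv k\pmod2$, and put $m_L=\E|W_\infty|^L$. For large $L$ we have $\Pr(|Z|\ge\sqrt L)\ge e^{-L}$. Hence $m_L^{1/L}\ge cL^{k/2}\ge cL$, where we used $k\ge2$. By H\"older's inequality,
\[
|A_s(t^L)|\le L^sm_L^{1-s/L}\le Cm_L\qquad(s\le s_0).
\]
On the other hand, $A_*(t^L)/m_L$ is the mean of $\sign(\he_k(Z))^k\,\he_j(Z)$ under the Gaussian law reweighted by $|\he_k(Z)|^L/m_L$. This function is bounded below and tends to $+\infty$ as $|Z|\to\infty$. The reweighted mass of every bounded interval tends to zero, because $m_L^{1/L}\to\infty$. Thus $A_*(t^L)/m_L\to\infty$, which proves the claim.

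The functionals are therefore independent on polynomials of degree at most some $\ell=\ell(k,s_0)$. After dividing its last equation by $\sqrt J$, the system~\eqref{eq:filter} has a matrix that converges to one of full row rank. For large $d$ it is solvable, and its solution of least norm is bounded. \qed

\subsection{Technical Lemmas}\label{app:tech}

We condition on the degrees $k_a$. We realize each label $y_a$ as a function of $h_a(z)$ and an independent seed $\xi_a$. An example is then a point $\omega=(u,\xi)$ of a probability space $\Omega$ that does not depend on the tasks. On $L^2(\Omega)$, the operator $\Pi_i$ still denotes the projection onto $H_i$. For a set $B$ of tasks, put
\[
y_B=\prod_{a\in B}y_a,\qquad \mu_B=\prod_{a\in B}\mu_R(h_a).
\]
Our first lemma shows that labels can be replaced by polynomials inside any average over examples.

\begin{lemma}[Truncation]\label{lem:trunc}
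Let $|B|\le2\ell$.
\begin{enumerate}[label=(\roman*)]
\item Let $\omega_1,\dots,\omega_N$ be independent examples and let $\sigma_t\in[-2,2]$. Suppose the weights and latents are jointly independent of the coefficients and seeds of the tasks in $B$. Then $\E\big(N^{-1}\sum_t\sigma_t(y_B-\mu_B)(\omega_t)\big)^2\le Cd^{-R}$.
\item For a fixed function $F$ of $u$, we have $\E\ip{F,y_B-\mu_B}_{L^2(\Omega)}^2\le Cd^{-R}\|F\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the latents of two independent examples, and average over tasks and seeds. Hermite orthogonality gives
\[
\E\big[(y_B-\mu_B)(\omega)\,(y_B-\mu_B)(\omega')\big]=\prod_{a\in B}\Psi(\kappa_a)-\prod_{a\in B}\Psi_R(\kappa_a).
\]
The right side is at most $C\sum_{a\in B}|\kappa_a|^{R+1}$ in absolute value. By~\eqref{eq:kappa} and $k\ge2$, its $L^2$ norm over the latents is $O(d^{-R})$. This gives (ii) by Cauchy--Schwarz, and bounds the off-diagonal terms in (i). The diagonal terms contribute $O(1/N)$.
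\end{proof}

The algorithm uses $d^{O(1)}$ averages of the form in (i). For large $R$, all of them are therefore accurate to $d^{-R/4}$ w.h.p. By Chebyshev's inequality, the same holds when an unweighted average of $\mu_B$ is replaced by $\E_u\mu_B$.

Let $Q(\omega,v)$ be $\widehat Q(y(\omega),y')$ with each $y'_a$ replaced by $\mu_R(h_a(v))$. Expanding gives
\begin{equation}\label{eq:expand}
Q(\omega,v)=\sum_{|B|\le\ell}b_B\,y_B(\omega)\mu_B(v),\qquad\sum_B|b_B|\le d^{O(1)},
\end{equation}
with deterministic $b_B$. We view $Q$ as an operator from functions on the cube to $L^2(\Omega)$. For fixed $u$ and $v$, the $\ell$ arguments of $\tilde\phi$ are independent and have mean $W(u,v)$. So the mean of $Q$ over tasks and seeds is
\[
\bar Q(u,v)=\sqrt J\,\phi(W(u,v)).
\]
This kernel has bounded degree, is even in each variable when $k$ is even, and has $\|\bar Q\|_\HS\le C\sqrt J$. By~\eqref{eq:filter}, its eigenvalue is $0$ on $H_0$ and $1$ on $H_j$. Its other nonzero eigenvalues lie on boundedly many levels $i\ge2j$, each of dimension at least $cJ^2$. By~\eqref{eq:eig} they are $O(J^{-1/2})$. Hence
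\begin{equation}\label{eq:Qbar}
\|\bar Q\|_\op\le C,\qquad\|\bar Q^2-\Pi_j\|_\HS\le C .
\end{equation}
Put $\theta=\sqrt M/m$, which is of order $d^{-\eps}$. The next lemma is the central estimate.

\begin{lemma}[Variance]\label{lem:var}
The operator $V=\E(Q-\bar Q)^*(Q-\bar Q)$ satisfies $\|V\|_\HS\le C\theta\sqrt J$.
\end{lemma}

\begin{proof}
Write the $r$-th argument of $\tilde\phi$ as $W(u,v)+\delta_r(\omega,v)$. Given $u$, the $\delta_r$ are independent and centered. Their covariance is
\[
\Gamma=\E[\delta_r(\omega,v)\delta_r(\omega,v')\mid u]
=\frac Mm\Big(\E\big[y_a^2\,\mu_R(h_a(v))\mu_R(h_a(v'))\mid u\big]-\Psi_R(\kappa(u,v))\Psi_R(\kappa(u,v'))\Big).
\]
Expand $\E[Y^2\mid X]$ in Hermite polynomials. Its constant term contributes $\E Y^2\cdot\Psi_R(\kappa(v,v'))$ inside the parentheses. Terms of degree above $2R$ contribute nothing. The rest is a fixed linear combination of the moments
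\[
\E\big[\he_{r_1}(h_a(u))\,\he_{r_2}(h_a(v))\,\he_{r_3}(h_a(v'))\big],\qquad r_1,r_2,r_3\ge1 .
\]
By Wick's formula, each is zero or is homogeneous of degree $(r_1+r_2+r_3)/2\ge2$ in the three correlations. By~\eqref{eq:kappa} it is $O(1/M)$ in every $L^q(u,v,v')$, and so is the subtracted product. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma=\E Y^2\cdot\theta\,W(v,v')+O(1/m)\quad\text{in every }L^q .
\end{equation}

Since $\tilde\phi$ is symmetric and affine in each variable,
\[
Q-\bar Q=\sqrt J\sum_{\emptyset\ne I\subseteq[\ell]}\frac{(\ell-|I|)!}{\ell!}\,\phi^{(|I|)}(W)\prod_{r\in I}\delta_r .
\]
Terms with different $I$ are uncorrelated given $u$. So, with constants $a_s$ that depend only on $\ell$,
\begin{equation}\label{eq:cov}
\E\big[(Q-\bar Q)(\omega,v)(Q-\bar Q)(\omega,v')\mid u\big]
=J\sum_{s=1}^\ell a_s\,\phi^{(s)}(W(u,v))\,\phi^{(s)}(W(u,v'))\,\Gamma^s .
\end{equation}
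Let $B_s$ be the operator with kernel $\phi^{(s)}(W)$, and let $B_s^2$ be its square as an operator. Averaging over $u$ and using~\eqref{eq:Gamma},
\[
V(v,v')=J\sum_{s=1}^\ell a_s\big(\E Y^2\cdot\theta\,W(v,v')\big)^s\,B_s^2(v,v')+O(J/m)\quad\text{in }L^2 .
\]
The kernel of $B_s^2$ has bounded degree. H\"older's inequality and (H1) thus give
\[
\|V\|_\HS\le CJ\sum_{s=1}^\ell\theta^s\|B_s\|_\op\|B_s\|_\HS+CJ/m,\qquad \|B_s\|_\HS\le C .
\]
For $s\le s_0$, the filter makes $B_s$ vanish on $H_0$. All its other nonzero eigenvalues lie on levels of dimension at least $J$, so $\|B_s\|_\op\le CJ^{-1/2}$ by~\eqref{eq:eig}. For $s>s_0$, we have $\theta^s\le C\theta/d\le C\theta J^{-1/2}$. Finally, $1/m=\theta M^{-1/2}\le\theta J^{-1/2}$.
\end{proof}

We also need higher moments. Fix $u$. The coefficients of a task split into $X=h_a(u)$ and a Gaussian vector $g^\perp$ that is independent of $(X,y_a)$. For every $v$, the variable $y_a\mu_R(h_a(v))$ lies in the tensor product of $\mathrm{span}\{1,Y,YX,\dots,YX^R\}$ with the polynomials of degree at most $R$ in $g^\perp$. By (H1)--(H4),
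\begin{equation}\label{eq:regular}
\text{for fixed $u$, the constants and all $Q(\omega,v)$ lie in one regular space,}
\end{equation}
with constants independent of $u$.

\begin{lemma}[Action on a fixed function]\label{lem:action}
Let $F$ be a fixed function of $u$ with mean zero and $\|F\|\le1$.
\begin{enumerate}[label=(\roman*)]
\item For every $q$, the $L^q$ norm of $(Q-\bar Q)F(\omega)$ over the tasks and $\omega$ is at most $C_q\sqrt\theta$.
\item With probability $1-O(d^{-10})$, we have $\|Q^*F-\bar QF\|\le d^{-\eps/3}$.
\item If $|S|>D/2$, then $\E\|Q^*\chi_S\|^2\le d^{-100}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The kernel $V$ is invariant, has bounded degree, and is even when $k$ is even. Lemma~\ref{lem:var} and~\eqref{eq:eig} give $\ip{F,VF}\le C\theta$. By~\eqref{eq:cov}, the conditional second moment of $(Q-\bar Q)F(\omega)$ given $u$ is a nonnegative polynomial in $u$ of bounded degree, with mean $\ip{F,VF}$. Apply~\eqref{eq:regular} for fixed $u$, and then (H1) to this polynomial.

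(ii) and (iii). Let $Q^\circ$ be the kernel $Q$ for the deterministic channel $Y=\mu_R(X)$. That channel is informative and has the same $W$ and $\bar Q$, so (i) holds for $Q^\circ$. Moreover, $Q^\circ$ is symmetric and has bounded degree. By~\eqref{eq:expand},
\[
Q^*F-Q^\circ F=\sum_Bb_B\,e_B\,\mu_B,\qquad e_B=\ip{F,y_B-\mu_B}.
\]
Both $e_B$ and $\|\mu_B\|$ have bounded moments of every order. Cauchy--Schwarz and Lemma~\ref{lem:trunc}(ii) give $\E[e_B^2\|\mu_B\|^2]\le C(\E e_B^2)^{1/2}\le Cd^{-R/2}$. For large $R$ we obtain $\E\|Q^*F-Q^\circ F\|^2\le d^{-100}$. Now (ii) follows from (i) and Markov's inequality, and (iii) follows from $Q^\circ\chi_S=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:geom}}

For two disjoint blocks define $G=Q_1(I-\Pi_0)Q_2^*$. Its kernel is the covariance over $v$ of $Q_1(\omega,v)$ and $Q_2(\omega',v)$.

Both $G$ and $\widehat G$ are polynomials in $(y,y')$. Their coefficients are built from population moments of the $\mu_B$ and from empirical moments of the $y_B$, respectively. W.o.p.\ all $|\E_u\mu_B|$ are at most $d$. So are all $\|y_B\|$, and all $|y_B|$ on polynomially many examples. By Lemma~\ref{lem:trunc}, for large $R$ the following holds w.h.p.:
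\begin{equation}\label{eq:GhatG}
\|\widehat G-G\|_\HS\le d^{-100},\qquad |\widehat G-G|\le d^{-100}\text{ on all pairs of examples of Step 3}.
\end{equation}

The two blocks are independent. Given $u$ and $u'$, the mean of $G$ is thus $\bar Q^2(u,u')$. Also $\E Q^*Q=\bar Q^2+V$, so
\[
\E\|G\|_\HS^2=\tr\big[\big((I-\Pi_0)(\bar Q^2+V)\big)^2\big]\le\tr\big[(\bar Q^2+V)^2\big].
\]
It follows that $\E\|G-\bar Q^2\|_\HS^2\le2\|\bar Q^2\|_\HS\|V\|_\HS+\|V\|_\HS^2$. By Lemma~\ref{lem:var} and~\eqref{eq:Qbar},
\begin{equation}\label{eq:G}
\E\|G-\Pi_j\|_\HS^2\le C\theta J .
\end{equation}
Since $\|\Pi_j\|_\HS^2=J$, Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}[Sorting]
Step 1 finds all degrees correctly w.h.p.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:trunc} we may replace the estimates by $\rho_{ab}=\ip{\mu_R(h_a),\mu_R(h_b)}$, which is a Gaussian polynomial of bounded degree. The operator $\kappa_a$ has norm $1/M_{k_a}$, and each higher entrywise power of $\kappa_a$ has Hilbert--Schmidt norm $O(1/M_{k_a})$. The operator $\Psi_R(\kappa_b)$ is positive with trace $\Psi_R(1)$. Hence
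\[
\E\rho_{ab}^2=\tr\big[\Psi_R(\kappa_a)\Psi_R(\kappa_b)\big]\le C/M_{k_a}.
\]
So w.o.p.\ $|\rho_{ab}|\le d^{-k_a/2+1/8}$ for all $a\ne b$.

If $k_b=k_a$, then $\E(\rho_{ab}-\ip{h_a,h_b})^2=\E[\Psi_R(\kappa_a)^2-\kappa_a^2]=O(M_{k_a}^{-3/2})=O(d^{-k_a-1})$. Given $h_a$, the variables $\ip{h_a,h_b}$ are independent Gaussians of variance $\|h_a\|^2/M_{k_a}$. W.o.p.\ there are at least $cn$ of them, and $\|h_a\|\ge1/2$. So w.o.p.\ some $b$ has $|\rho_{ab}|\ge d^{-k_a/2-1/8}$. Rounding therefore gives $k_a$.
\end{proof}

From now on we analyze the algorithm that is given the true degrees, which coincides with ours w.h.p. Its five blocks are independent. Let $G_1$ and $G_2$ be the kernels $G$ for blocks $1,2$ and for blocks $3,4$.

\paragraph{The target functions.} For odd $k$, put $\rho=0\in\R^D$ and $\alpha=1$. For even $k$, let $u^{(0)}$ be the latent of $y^{(0)}$, and put $\rho=u^{(0)}/\sqrt D$ and $\alpha(u)=\ip{\rho,u}$. In both cases define
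\[
L=\{\alpha(u)\ip{v,u}:v\perp\rho\}\subseteq H_j,\qquad \beta_i=\alpha u_i-\rho_i\alpha^2\in L .
\]
Inner products on $\R^D$ are the usual ones, and $|v|$ is the usual norm. Put $\vartheta=1$ for odd $k$ and $\vartheta=1-2/D$ for even $k$. Then $\E[\alpha^2uu^\top]=\vartheta I+2\rho\rho^\top$, so
\begin{equation}\label{eq:iso}
\E\big[\alpha^2\ip{v,u}\ip{v',u}\big]=\vartheta\ip{v,v'}\qquad(v,v'\perp\rho).
\end{equation}
In particular, the Gram matrix of the $\beta_i$ is $\vartheta(I-\rho\rho^\top)$.

The bound~\eqref{eq:G} still allows $G_1$ and $G_2$ to have spurious eigenvectors. Part (b) of the next lemma will show that they have none in common.

\begin{lemma}\label{lem:three}
W.h.p.\ the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\|G_r\beta_i-\beta_i\|\le\eta$ for all $i\in[D]$ and $r=1,2$.
\item $\|G_2^*(I-\Pi_0-\Pi_j)G_1\|_\HS\le\eta$.
\item At every example $t\in[N]$ of Step 3, $|w_t-\alpha_t^2|\le\eta$ and $\alpha_t^2\le\log^2d$.
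\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $F=(I-\Pi_0)Q_2^*\beta_i$. Since $\bar Q\beta_i=\beta_i$, Lemma~\ref{lem:action}(ii) gives $\|F-\beta_i\|\le d^{-\eps/3}$ for all $i$ w.h.p. Now
\[
G_1\beta_i-\beta_i=(Q_1-\bar Q)F+\bar Q(F-\beta_i),
\]
and $F$ is independent of block 1. Apply Lemma~\ref{lem:action}(i) and~\eqref{eq:Qbar}. The argument for $G_2$ is the same.

(b) Functions in the range of $G_1$ depend on $u$ and the seeds of block 1. Those in the range of $G_2$ depend on $u$ and the seeds of block 3. Their inner products are therefore those of their conditional means given $u$. These means are even when $k$ is even. So the operator in (b) equals $\sum_{i\ge2j}G_2^*\Pi_iG_1$.

Let $t_i=\E\|\Pi_iG_1\|_\HS^2$. By invariance of the task law, the compression of $\E G_rG_r^*$ to functions of $u$ is $\sum_it_i\binom Di^{-1}\Pi_i$. Independence of $G_1$ and $G_2$ gives
\[
\E\Big\|\sum_{i\ge2j}G_2^*\Pi_iG_1\Big\|_\HS^2=\sum_{i\ge2j}t_i^2\tbinom Di^{-1}.
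\]
By~\eqref{eq:G}, $\sum_{i\ge2j}t_i\le C\theta J$. For $2j\le i\le D-2j$ we have $\binom Di\ge cJ^2$, so these levels contribute $O(\theta^2)$. The higher levels contain $O(d^3)$ parities. For each of them, $\E\|G_1^*\chi_S\|^2\le C\,\E\|Q_1^*\chi_S\|^2\le Cd^{-100}$ by Lemma~\ref{lem:action}(iii). The total is $O(\theta^2)=o(\eta^2)$, and Markov's inequality applies.

(c) Only even $k$ needs proof. The bound on $\alpha_t$ is Hoeffding's inequality. For fixed $u,u'$, the variable $G_1-\Pi_2$ lies in a regular space, by~\eqref{eq:regular} and (H3). By~\eqref{eq:cov}, its conditional second moment is a polynomial of bounded degree in $(u,u')$. So~\eqref{eq:G} and (H1) bound all its $L^q$ norms by $C_q\sqrt{\theta J}\le C_q\sqrt\theta\,D$. Now use $\alpha^2=1+2\Pi_2(u,u^{(0)})/D$, together with~\eqref{eq:GhatG} and a union bound.
\end{proof}

\paragraph{Passing to the sample.} By Hoeffding's inequality, w.h.p.\ every nonconstant parity of order at most $2k\ell R$ has empirical mean at most $N^{-1/3}$ in absolute value on the examples of Step 3. Hence
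\begin{equation}\label{eq:sample}
\begin{gathered}
\text{for polynomials $F,F'$ of degree at most $k\ell R$ in $u$, the empirical and}\\
\text{population inner products differ by at most $d^{-100}\|F\|\|F'\|$.}
\end{gathered}
\end{equation}
We identify such polynomials with their vectors of values in $\R^N$.

Next, replace each kernel in Lemma~\ref{lem:three}(a),(b) by its sampled matrix. The squared norms become combinations of averages, over boundedly many sample indices, of products of kernels. Each factor has moments $d^{O(1)}$, also at repeated indices. Given the tasks and $u^{(0)}$, tuples of distinct indices are unbiased, and disjoint tuples are independent. So each average differs from its population value by $d^{O(1)}/\sqrt N$ in root mean square. The same argument and~\eqref{eq:G} give $\|\mathbf G_r\|_\HS\le d^2$ w.h.p.

Let $\Pi^\perp$ be the orthogonal projection of $\R^N$ onto $(H_0+H_j)^\perp$. By~\eqref{eq:sample}, the sampled matrix of $\Pi_0+\Pi_j$ is within $d^{-100}$ of $I-\Pi^\perp$ in operator norm. Together with~\eqref{eq:GhatG}, this shows that w.h.p.
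\begin{equation}\label{eq:emp}
\|\mathbf G_r\beta_i-\beta_i\|\le2\eta\ \text{ for all }i,r,\qquad\|\mathbf G_2^\top\Pi^\perp\mathbf G_1\|_\op\le2\eta .
\end{equation}
The next two lemmas are deterministic consequences of~\eqref{eq:sample}, \eqref{eq:emp} and Lemma~\ref{lem:three}(c).

\begin{lemma}\label{lem:quad}
Every $\beta_i$ satisfies the system $\cA$. Every $f\in\R^N$ satisfies $\dist(f,L)^2\le\cE(f)+\gamma\|f\|^2$.
\end{lemma}

\begin{proof}
Put $f_{(r)}=\Pi^\perp\mathbf G_rf$. By~\eqref{eq:emp},
\[
\|f_{(1)}\|^2\le\|f_{(1)}-f_{(2)}\|^2+2\ip{f_{(1)},f_{(2)}}\le2\cR(f)+4\eta\|f\|^2 .
\]
Also $\|\Pi^\perp f-f_{(1)}\|^2\le\cR(f)$ and $\ip{f,1}^2\le\cR(f)$. Using~\eqref{eq:sample}, we get
\begin{equation}\label{eq:distH}
\dist(f,H_j)^2\le C\cR(f)+C\eta\|f\|^2 .
\end{equation}
For odd $k$ we have $L=H_1$, so this proves the inequality of the lemma.

Let $k$ be even. After flipping signs, we may assume $u^{(0)}=(1,\dots,1)$. Then $\alpha^2=1+\frac2D\sum_{|S|=2}\chi_S$. The compression to $H_2$ of multiplication by $\alpha^2$ is $I+\frac2D\mathbf A$, where $\mathbf A$ is the adjacency matrix of the line graph of the complete graph on $[D]$. The eigenvalues of $\mathbf A$ are $2(D-2)$ on $\alpha^2-1$, then $D-4$ on $L$, and $-2$ on the rest~\cite{bh}. Since $\E(\alpha^2-1)^2=2-2/D$, the form
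\[
3\,\E F^2-\E[\alpha^2F^2]+2\big(\E[F(\alpha^2-1)]\big)^2
\]
on $H_2$ has eigenvalue $8/D$ on $L$ and $2+4/D$ on its orthogonal complement. By~\eqref{eq:sample} and Lemma~\ref{lem:three}(c), it follows that
\begin{equation}\label{eq:Lambda}
\Lambda(F)=2\dist(F,L)^2+O(\eta)\|F\|^2\qquad(F\in H_2).
\end{equation}
For general $f$, write $f=F+e$ with $F\in H_2$ and $e\perp H_2$. The form $\Lambda$ has norm $O(\log^2d)$ on $\R^N$, and $\dist(f,L)^2=\dist(F,L)^2+\|e\|^2$. Hence
\[
\dist(f,L)^2\le\Lambda(f)+C\log^2d\,\|e\|\|f\|+C\eta\|f\|^2 .
\]
Now $\|e\|\|f\|\le\eta^{-1/2}\|e\|^2+\eta^{1/2}\|f\|^2$, and~\eqref{eq:distH} bounds $\|e\|^2$. The inequality of the lemma follows for large $d$.

Finally, \eqref{eq:emp} gives $\cR(\beta_i)=O(\eta^2)$. We have $\Lambda(\beta_i)=O(\eta)$, by~\eqref{eq:Lambda} when $k$ is even. So $\cE(\beta_i)=O(\eta)\le\gamma$. At every example, $|\beta_i^2-w|\le\eta+O(D^{-1/2}\log^4d)\le\gamma$.
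\end{proof}

\begin{lemma}\label{lem:sos}
With $\delta=\gamma^{1/3}$, the system $\cA$ proves $\sum_i\ip{\beta_i,f}^4\ge(1-\delta)\|f\|^4$ in constant degree.
\end{lemma}

\begin{proof}
Each inequality below has a proof of constant degree from $\cA$. We use two elementary facts. First, a nonnegative quadratic form is a sum of squares, and stays one when polynomials are substituted for its variables. Second, a form of degree $2s$ in $v$ whose coefficients have absolute sum $b$ lies provably between $-b|v|^{2s}$ and $b|v|^{2s}$. To see this, write each monomial as $m_1m_2$ with $m_1,m_2$ of degree $s$, and use $\pm2m_1m_2\le m_1^2+m_2^2\le 2|v|^{2s}$.

Decompose $f=\alpha\lambda+e$, where $\lambda_t=\ip{v,u^{(t)}}$, $v\perp\rho$ and $e\perp L$. Both $v$ and $e$ are linear in $f$. Averaging the pointwise constraints gives $\|f\|^2=1\pm2\gamma$. Lemma~\ref{lem:quad} then gives $\|e\|^2\le3\gamma$. By~\eqref{eq:iso} and~\eqref{eq:sample}, $|v|^2=1\pm C\gamma$.

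Put $\zeta=\lambda^2-1$. We have the identity $\alpha^2\zeta=(f^2-\alpha^2)-e(f+\alpha\lambda)$. Taking the inner product with $\zeta$ and completing squares,
\[
\ip{\alpha^2,\zeta^2}\le\gamma^{-1/2}\big(\|f^2-\alpha^2\|^2+\|e\|^2\big)+\gamma^{1/2}\big(\|\zeta\|^2+\|(f+\alpha\lambda)\zeta\|^2\big).
\]
Multiplying the two constraints at $t$ gives $(f_t^2-w_t)^2\le\gamma^2$, so $(f_t^2-\alpha_t^2)^2\le4\gamma^2$. The first term on the right is thus $O(\sqrt\gamma)$.

For the second term, the constraints give $(f_t+\alpha_t\lambda_t)^2\le C\log^2d\,(1+\lambda_t^2)$. Also
\[
(1+\lambda^2)\zeta^2=1+\lambda^6-\lambda^2-\lambda^4\le1+\lambda^6 .
\]
The polynomial $15|v|^6-\E_u\ip{v,u}^6$ has only square monomials, and their coefficients are nonnegative. By~\eqref{eq:sample} and the second fact, $\ip{\lambda^6,1}\le16|v|^6\le C$. We conclude that
\begin{equation}\label{eq:zeta}
\ip{\alpha^2,\zeta^2}\le C\sqrt\gamma\log^2d .
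\end{equation}

Next, $\E[\alpha^2F^2]\ge c\,\E F^2$ for every polynomial $F$ of degree at most $2$ in $u$. Indeed, hypercontractivity gives $\E[F^2\mathbf 1_{|\alpha|\le b}]\le9\,\E F^2\,\Pr(|\alpha|\le b)^{1/2}$, and this is at most $\E F^2/2$ for a small constant $b$ and large $d$. By~\eqref{eq:sample}, the same bound holds with $\ip{\alpha^2,F^2}$ on the left and a smaller $c$. It is an inequality between quadratic forms in the coefficients of $F$, so we may substitute $F=\zeta$. Since
\[
\E_u\zeta^2=(|v|^2-1)^2+2\Big(|v|^4-\sum_iv_i^4\Big),
\]
the bound~\eqref{eq:zeta} yields $\sum_iv_i^4\ge1-C\sqrt\gamma\log^2d$.

Finally, $\ip{\beta_i,f}=\ip{\beta_i,\alpha\lambda}$. By~\eqref{eq:iso} and~\eqref{eq:sample}, this is $\vartheta v_i$ plus a linear form in $v$ with coefficients $O(d^{-100})$. The second fact gives $\sum_i\ip{\beta_i,f}^4\ge1-C\sqrt\gamma\log^2d$. As $\|f\|^4\le(1+2\gamma)^2$, the lemma follows.
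\end{proof}

We are now ready to prove Theorem~\ref{thm:main}.

\paragraph{Step 3.} By~\eqref{eq:iso}, \eqref{eq:sample} and Lemmas~\ref{lem:quad} and~\ref{lem:sos}, the hypotheses of Theorem~\ref{thm:mss} hold. Suppose its algorithm succeeds. The $\beta_i$ are pairwise nearly orthogonal, and $\|\beta_i-\alpha u_i\|=O(D^{-1/2})$. So there are a permutation $\pi$ of $[D]$ and signs such that
\[
\|\beta'_i\mp\alpha u_{\pi(i)}\|=O(\sqrt\delta)\qquad(i\in[D]).
\]
By the Berry--Esseen and Hoeffding inequalities, w.h.p.\ only a fraction $O(\delta^{1/4})$ of the examples have $|\alpha_t|\le\delta^{1/4}$. Together with Markov's inequality, this shows that $\sign\beta'_i$ equals $\pm\sign(\alpha)u_{\pi(i)}$ outside a fraction $O(\delta^{1/4})$ of the examples. Define
\[
T_i=\pm u_{\pi(i)}\quad(k\text{ odd}),\qquad T_i=\pm u_{\pi(i)}u_{\pi(D)}\quad(k\text{ even}),
\]
with the matching signs. Then $T_i\in H_j$, and the centered vector $\sigma_i=\hat z_i-\ip{\hat z_i,1}$ satisfies $\|\sigma_i-T_i\|=O(\delta^{1/8})$.

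\paragraph{Step 4.} The weights $\sigma_i$ and the latents are independent of block 5. By Lemma~\ref{lem:trunc}(i) and~\eqref{eq:expand}, w.h.p.\ $F_i$ differs from
\[
\frac1N\sum_t\sigma_{i,t}\,Q_5(\omega,u^{(t)})
\]
by a polynomial in $y$ whose coefficients have absolute sum at most $d^{-100}$. For each fixed $q$, this difference has $L^q(\Omega)$ norm at most $d^{-99}$ w.h.p.

The kernel $Q_5(\omega,v)$ has degree at most $k\ell R$ in $v$. So the displayed sum equals $Q_5P_i(\omega)$, where
\[
P_i=\sum_{|S|\le k\ell R}\ip{\sigma_i,\chi_S}\,\chi_S
\]
and the inner products are empirical. The function $P_i$ has mean zero, and $\|P_i-T_i\|=O(\delta^{1/8})$ by~\eqref{eq:sample}. Since $\bar QT_i=T_i$,
\[
Q_5P_i-T_i=(Q_5-\bar Q)P_i+\bar Q(P_i-T_i).
\]
Lemma~\ref{lem:action}(i) bounds the first term, and~\eqref{eq:Qbar} with (H1) bounds the second. So the $L^q$ norm over block 5 and $\omega$ is at most $C_qd^{-c_0}$, with $c_0>0$ independent of $q$.

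Fix a large $q$. By Markov's inequality and a union bound, w.h.p.\ $\|F_i-T_i\|_{L^q(\Omega)}\le d^{-c_0/2}$ for all $i$. This gives the mean square bound. It also shows that some sign is wrong with probability at most $d^{1-c_0q/2}\le d^{-A}$. The proof is complete unless $k$ is even and an odd degree occurs.

\paragraph{Step 5.} By H\"older's inequality, all candidates satisfy bounds of the same kind. Up to signed permutations, their targets are the maps $(u_iu_b)_{i\ne b}$ for $b\in[D]$, and $b=D$ gives $z$. With $A$ large, w.h.p.\ all their signs are correct on the $N$ new examples.

Let $k'=k_a\ge3$ be the odd degree, and let $U_b$ be the space of polynomials of degree at most $k'$ in $(u_iu_b)_{i\ne b}$. By Chebyshev's inequality, w.h.p.\ the score of each candidate $b$ is within $o(1)$ of the squared norm of the projection of $\mu(h_a)$ onto $U_b$.

Every $U_b$ consists of polynomials of degree at most $k'+1$ in $z$. The projection of $\mu(h_a)-h_a$ onto the space of all such polynomials has expected squared norm at most
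\[
M_{k'+1}^{1/2}\,\|\Psi(\kappa_a)-\kappa_a\|_\HS=O\big(d^{(1-k')/2}\big)=o(1).
\]
So we may replace $\mu(h_a)$ by $h_a$. The score of $b=D$ is then $\|h_a\|^2+o(1)=1+o(1)$.

Let $b\ne D$. A parity $\chi_S(z)=\chi_{S\cup\{D\}}(u)$ with $|S|=k'$ and $b\notin S$ has order $k'+1$ in $(u_iu_b)_{i\ne b}$. Only a fraction $O(1/d)$ of the parities of $h_a$ therefore lie in $U_b$, and the others are orthogonal to it. By chi-square concentration, all these scores are $o(1)$ simultaneously. Step 5 thus returns the candidate with $b=D$.

The total failure probability is at most $0.01+o(1)$. Every step runs in time polynomial in $n$ and $N$, and the outputs have degree at most $2\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We first fix the tasks. Let $\mathcal H$ be the space of mean-zero functions in $L^2(\nu_0)$, and put
\[
L_a(z)=\frac{d\nu(\cdot\mid h_a(z))}{d\nu_0}-1,\qquad L_B(z)=\bigotimes_{a\in B}L_a(z).
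\]
Almost surely, all $L_a(z)$ lie in $\mathcal H$. By truncation we may assume that the summands of $F$ are bounded. Its Efron--Stein decomposition under $\nu_0^{\otimes n}$ is then $F=\sum_{|B|\le\Delta}F_B$, with bounded $F_B\in\mathcal H^{\otimes B}$. Define the partial contractions
\[
F_B^z=\sum_{B'\supseteq B}\ip{F_{B'},L_{B'\setminus B}(z)}\in\mathcal H^{\otimes B}.
\]

\emph{The denominator.} Let $\cC_a^z$ subtract the conditional mean over $y_a$ given $z$, and let $\cC_B^z=\prod_{a\in B}\cC_a^z$. A bounded $\varphi\in\mathcal H$ satisfies $\varphi=\cC_a^z\varphi+\ip{\varphi,L_a(z)}$. Applying this in each coordinate gives $F=\sum_B\cC_B^zF_B^z$, and these terms are orthogonal given $z$.

The conditional law of $(y_a)_{a\in B}$ is at least $\tau^{|B|}\nu_0^{\otimes B}$. Moreover, $F_B^z$ is the orthogonal projection of $\cC_B^zF_B^z$ onto $\mathcal H^{\otimes B}$ in $L^2(\nu_0^{\otimes B})$. With Jensen's inequality, this yields
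\[
\E F^2\ge\sum_B\tau^{|B|}\,\E_z\|F_B^z\|^2\ge\sum_B\tau^{|B|}\,\|\E_zF_B^z\|^2 .
\]

\emph{The numerator.} Let $\cK_B\in\mathcal H^{\otimes B}$ be the joint cumulant, over $z$, of $\chi_U$ and $(L_a)_{a\in B}$. Note that $\cK_\emptyset=0$. The moment--cumulant relation is
\[
\E_z[\chi_UL_{B'}]=\sum_{B\subseteq B'}\cK_B\otimes\E_zL_{B'\setminus B}.
\]
Hence $\E[F\chi_U]=\sum_{B'}\ip{F_{B'},\E_z[\chi_UL_{B'}]}=\sum_B\ip{\E_zF_B^z,\cK_B}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:corr}
\sup_F\frac{(\E[F\chi_U])^2}{\E F^2}\le\sum_{1\le|B|\le\Delta}\tau^{-|B|}\|\cK_B\|^2 .
\end{equation}

\emph{Averaging over the tasks.} Condition on the degrees. The $\mathcal H$-valued function $t\mapsto d\nu(\cdot\mid t)/d\nu_0-1$ is square-integrable under the Gaussian law and has mean zero. Its Hermite expansion gives
\[
\E\ip{L_a(z),L_a(z')}=\Xi(\kappa_a(z,z')),
\]
where $\Xi$ is a power series with summable nonnegative coefficients and no constant term. Thus $|\Xi(t)|\le C|t|$ on $[-1,1]$.

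This kernel depends only on the entrywise product of $z$ and $z'$. So the Fourier coefficients of $L_a$ satisfy $\E\ip{\hat L_a(S),\hat L_a(S')}=\mathbf 1_{S=S'}\,w_a(S)$, where the $w_a(S)\ge0$ are the Fourier coefficients of $z\mapsto\Xi(\kappa_a(z,\mathbf 1))$. Cumulants are multilinear and the tasks are independent, so
\[
\E\|\cK_B\|^2=\sum_{(S_a)_{a\in B}}\cum\big(\chi_U,(\chi_{S_a})_{a\in B}\big)^2\prod_{a\in B}w_a(S_a).
\]
Let $r=|B|$, and expand the cumulant over set partitions. It vanishes unless $\prod_a\chi_{S_a}=\chi_U$. Its absolute value is at most the number of ordered partitions of $r+1$ items, which is at most $(r+1)^{r+1}\le(4r)^r$. By H\"older's inequality and~\eqref{eq:kappa},
\[
\E\|\cK_B\|^2\le(4r)^{2r}\,\E_z\Big[\chi_U(z)\prod_{a\in B}\Xi(\kappa_a(z,\mathbf 1))\Big]\le\big(Cr^{2+K/2}d^{-k/2}\big)^r .
\]
There are at most $n^r$ sets of size $r$, and $r^{2+K/2}\le d^{\eps/2}$ for $r\le\Delta$. The mean of~\eqref{eq:corr} is therefore at most $\sum_{r\ge1}(Cd^{-\eps/2})^r=O(d^{-\eps/2})$. \qed

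\subsection{Proof of Proposition~\ref{prop:info}}

Let $\varphi(t)=(d\nu(\cdot\mid t)/d\nu_0)^{1/2}\in L^2(\nu_0)$. For standard Gaussians $X,X'$ with correlation $\varrho$, the Hermite expansion gives $\E\ip{\varphi(X),\varphi(X')}=\sum_rb_r\varrho^r$, with $b_r\ge0$ and $\sum_rb_r=1$. The channel is informative, so $\varphi$ is not even, and $b_r>0$ for some odd $r$. For odd $r$ we have $1-\varrho^r\ge(1-\varrho)/2$. The sum is thus at most $1-c(1-\varrho)$. By the Bhattacharyya bound, a fixed $z'\ne z$ has likelihood at least that of the true $z$ with probability at most $\exp(-cp_kn(1-\kappa(z,z')))$.

Let $E$ be the set of coordinates where $z$ and $z'$ differ, and let $t=\max\{1,\min(|E|,d-|E|)\}$. The number $1-\kappa(z,z')$ is twice the fraction of sets $S$ of size at most $k$ with $|S\cap E|$ odd. There are at least $ctd^{k-1}$ such sets:
\begin{itemize}[leftmargin=1.5em]
\item if $|E|\le d/2$, take one element of $E$ and $k-1$ elements outside it;
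\item if $|E|>d/2$ and $k$ is odd, take $k$ elements of $E$;
\item if $|E|>d/2$ and $k$ is even, take $k-1$ elements of $E$ and at most one outside it.
\end{itemize}
So $1-\kappa(z,z')\ge ct/d$. At most $3d^t$ vectors $z'$ have a given value of $t$. The error probability is at most $\sum_{t\ge1}3d^te^{-cnt/d}=o(1)$. \qed

\subsection{Proof of Proposition~\ref{prop:sym}}

A signed permutation of $z$ permutes, up to signs, the parities of order at most $k_a$. If $k_a$ is even, these parities are the parities of even order at most $k_a$ in $(z,1)$, and they are unchanged when that vector is negated. For a map $T$ with any pivot, $(T(z),1)$ equals a fixed signed permutation of $(z,1)$, multiplied by the common sign $z_{\pi(d+1)}$. So $T$ also permutes these parities up to signs.

In either case, the Gaussian law of $h_a$ is preserved. Finally, $T(z)$ is uniform and independent of the tasks, and $(h_a\circ T^{-1})(T(z))=h_a(z)$. \qed

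\end{document}
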